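# A Worst-Case Noise Ceiling for Recursive Self-Models, and a Hierarchy That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive self-model planner chooses $M$ subgoals per level by predicting where the level below will land. He et al. prove that, with deterministic dynamics, depth $K$ extends a planning horizon $H$ to a radius $HM^K$. We determine how much of this survives when each step slips with probability at most $p$ and every slip can be repaired. We keep their exact search, exact calibration and budgets counted in calls. With their median self-model and $M$ calls per level, the worst-case radius is $\Theta(\min\{HM^K,1/p\})$ for fixed $M$ and small $p$.

Retries and higher confidence do not remove this ceiling. For every fixed call budget and all small $p$, we construct an infinite ladder on which the radius is below $1.4/p$ at every depth, for every self-model that predicts nearly certain landings correctly. Oracle subgoals above the first $\log_M(1/p)$ levels do not help, although a slip takes only $O(\log(1/p))$ steps to repair.

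We then give a hierarchy whose levels predict miss probabilities and stop when they have no trusted plan. If slips can be repaired in boundedly many steps and $p$ is below a threshold independent of $K$, it attains radius $(1-\eta)HM^K$ with $M+2$ calls per level, for any fixed $\eta>0$.

## 1. Introduction

Subgoal hierarchies extend the short reach of latent planning. In RS-JEPA [1], each upper level searches over subgoals with a *self-model*, a predictor of where the planner below ends up. With deterministic dynamics, each level multiplies the planning radius by $M$.

Real actions sometimes fail, and a hierarchy seems well equipped for this. Its self-models are trained on executed outcomes, and a missed subgoal can be retried. Proposition S3 of [1] proves geometric growth with stochastic landings. It assumes that each call hands down a useful subgoal and that a miss costs a bounded multiple of the radius below. Whether the planner meets these assumptions is left open.

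We show that it need not, however small the noise. A level that cannot see a route to its goal still minimizes latent distance, and it can spend its whole budget moving the wrong way. This hides the goal of the level above, which then does the same at a larger scale. We call this an *avalanche*.

Our contributions, all with exact search and calibration, are:

- A **tight ceiling** for the median hierarchy of [1]. With its exact budgets, the worst-case radius saturates at order $1/p$. A finite reversible world with one-step slips attains this order (Theorem 1).
- An **avalanche bound** for every fixed retry budget and every predictor that respects nearly certain landings. For small $p$, the lower levels turn an easy ladder into one that no controller acting through them is likely to climb beyond order $1/p$ (Theorem 2).
- A **threshold theorem**. In every world with bounded slip cost and small enough noise, a guarded hierarchy recovers the deterministic radius up to a factor $1-\eta$, in expected time at most $1.1\,HM^K$ (Theorem 3).

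These results contradict no theorem of [1]. They show that its reach theorem cannot be extended to all such noisy worlds without changing the planner, and they give a change that suffices.

## 2. Related Work

**Landing Models.** Self-models are option models [3] of a planner. Besides RS-JEPA, LAPA [2] plans through mean landings and bounds the error of a rollout under Lipschitz assumptions. We take the planner and the deterministic reach argument from [1]. Our ladder adapts their path with a misleading latent metric, so that the metric misleads for every upward subgoal.

**Stochastic Subgoal Planning.** Recursive decomposition underlies [4, 5, 6], and [5] scores plans by products of success probabilities. The transitive value update favors lucky transitions [7]. Planning with means [8] or determinized models [9] can fail when outcomes are irreversible. Our worlds have no dead ends, and a shortest-path policy crosses them at almost full speed.

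**Interruption and Trusted Subgoals.** Interrupting options can improve a policy [3], and Liu and Jing [10] analyze the loss from committing to subtasks at arbitrary depth. Restricting plans to reliable subgoals is established practice [11, 12]. Our guarded planner uses that idea, and the new part is its guarantee uniformly in depth.

**Fault Tolerance.** Threshold theorems go back to von Neumann [13]. Bounding failure by counting pairs of faults is standard for concatenated schemes [14], and we borrow that step. Other approaches use backtracking [15] or verification with logarithmic overhead [16]. Our levels store only a goal and a call counter, and the overhead does not grow with depth.

## 3. Method

### 3.1. Setting

A *world* is a Markov decision process on a countable set of latents in $\ell_1$. It has finitely many actions, including a null action, and nominal dynamics $f$ that Level 0 knows exactly. The control distance $D(z,g)$ is the least number of nominal steps from $z$ to $g$.

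The world has *noise* $p$ if each action $a$ leads from $z$ to $f(z,a)$ with probability at least $1-p$. Any other outcome is a *slip*. It has *slip cost* $S$ if every outcome $y$ satisfies $D(y,f(z,a))\le S$. A shortest-path policy then lowers $D$ by at least $1-pS$ per step in expectation, so the world is easy when $pS$ is small.

A *pursuit* of $g$ by level $k\ge1$ is a sequence of *calls*, each a pursuit of a subgoal by level $k-1$. It ends when the agent is at $g$ between calls, or after $n\ge M\ge2$ calls. A Level-0 pursuit ends at $g$ or after $T_0\ge H$ steps. A pursuit *arrives* if it ends at its goal and *misses* otherwise. Write

$$R_k=HM^k,\qquad T_k=T_0n^k .$$

The *exact budgets* of [1] are $n=M$ and $T_0=H$, and its stochastic bound uses $n\ge 2M$. The radius $r_K$ is the supremum of the integers $r$ such that level $K$ arrives with probability at least $1/2$ whenever $D(z,g)\le r$.

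### 3.2. Recursive Planning

The *landing hierarchy* is the idealized planner of [1]. The *energy* of a plan is the $\ell_1$ distance from its predicted endpoint to $g$.

At each step, Level 0 takes a shortest minimizer of the energy among plans of at most $H$ actions. It executes the first action, or the null action if the plan is empty.

Level $k\ge1$ rolls out a self-model $P_k(z,g)$, which is a point computed from the landing law of level $k-1$. It minimizes the energy over plans of 1 to $M$ subgoals, breaks ties toward fewer subgoals, and hands down the first one. It *delegates* $g$ whenever the plan consisting of $g$ alone is a minimizer. Other ties follow any fixed rule depending on $(z,g,k)$. No proof depends on how $P_k$ is extended to inputs that are not states.

The *median hierarchy* predicts the coordinate-wise median, as in [1]. More generally, for $0<\delta<1/2$, a predictor is *$\delta$-faithful* if it outputs a state whenever that state has landing probability at least $1-\delta$. On other laws it is arbitrary. The median and the mode are $\delta$-faithful for every such $\delta$.

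### 3.3. Guarded Planning

The *guarded hierarchy* uses $T_0=H$ and $n=M+2$. Level 0 follows a shortest plan while $D(z,g)\le H$, and otherwise ends its pursuit.

At level $k\ge1$, the self-model is the probability $\mu_k(z,y)$ that level $k-1$ misses $y$ from $z$. The hop $(z,y)$ is *trusted* if $\mu_k(z,y)\le\theta_k$, for a threshold $\theta_k<1$. Before each call, the level applies two rules:

1. If no chain of at most $M$ trusted hops leads to $g$, end the pursuit.
2. Otherwise, among the shortest such chains, take one whose first hop has the least $\mu_k$, and hand down the endpoint of that hop.

As before, a call requires one search over at most $M$ subgoals, and each self-model depends only on executions of the levels below.

### 3.4. Planning Radius Analysis

Supplementary Sec. A contains all proofs.

**Theorem 1 (Median ceiling).**

*(i) With exact budgets and $0<p<1/(2H)$, the median hierarchy has $r_K\ge\min\{HM^K,\,1/(2Mp)\}$ in every world of noise $p$.*

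*(ii) For all budgets $(T_0,n)$ and every $p\in(0,1)$, there is a finite reversible world in $\mathbb R^3$, of noise $p$ and slip cost 1, in which the median hierarchy has $r_K\le M\max\{T_0,n/p\}$ for all $K$.*

With exact budgets a pursuit has at most $HM^K$ steps, so the two parts determine the worst-case radius up to a factor depending only on $M$. In (ii), every sufficiently high level is calibrated, yet it predicts arrival at a goal that is reached with probability zero. Executed training thus produces the optimism that it removes in deterministic worlds.

**Beyond the Median.** That example suggests using the mode, demanding more confidence, or retrying more often. The next theorem covers all three.

**Theorem 2 (Avalanche).** *Fix $H,M,T_0,n$ and $\delta$. For every sufficiently small $p$ there are a world of noise $p$, with states indexed by $\mathbb Z$ and $D(i,i+x)=x$ for $x\ge0$, and a level $k^*\le\log_M(1/p)$ with the following properties, for every $\delta$-faithful landing hierarchy.*

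*(i) Let any controller act only through calls to level $k^*$, with any number of calls. The probability that some call ends $x$ or more states above the start is at most $e^{-px/2}$.*

*(ii) $r_K<1.4/p$ at every depth $K$.*

*If $n>M$, every action can be undone in one nominal step, and the slip cost is independent of $p$. If $n=M$, the number of steps to undo an action and the slip cost are both $O(\log(1/p))$.*

In both cases $pS\to0$, so a shortest-path policy climbs at speed $1-o(1)$. The controller in (i) may know the world and every landing law. Hence no improvement confined to the levels above $k^*$ can raise the ceiling.

**Theorem 3 (Guarded reach).** *Let $M\ge2$, let $b\ge3$ be an integer, and suppose*

$$p\le\frac1{8(M+1)(M+2)\,b\,\max\{H,2MS\}} .$$

*There are thresholds $(\theta_k)$, depending only on $H,M,S,b$, such that the following holds in every world of noise $p$ and slip cost $S$, at every depth $K$. The guarded hierarchy arrives with probability at least $0.99$ whenever*

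$$D(z,g)\le(1-2M^{-b})\,HM^K ,$$

*and every pursuit takes at most $1.1\,HM^K$ steps in expectation.*

A guarded level $K$ never reaches beyond $HM^K$ (Lemma S6), so this is tight up to the factor $1-2M^{-b}$. For fixed $H,M,S$, the relative loss can be made exponentially small in $1/p$.

Rule 2 keeps the loss this small. Only the first hop of a full-length chain can end the pursuit by a single miss. Choosing that hop carefully lets one additive safety margin serve many consecutive levels.

## 4. Conclusion

Under repairable noise, the worst-case reach of a faithful landing hierarchy is $O(1/p)$ at every depth. Calibration does not prevent this, because a predicted landing does not limit the damage done by a miss. Levels that trust only reliable hops and stop when they have no plan limit that damage, and below a noise threshold they recover almost all of the deterministic radius.

**Limitations.** Search, calibration and arrival are exact, and Level 0 replans at every step. Budgets count calls, as in the analysis of [1], whereas its implementation counts steps. The ladder has one latent coordinate per state and large constants, so it makes no prediction about benchmarks. For $n=M$, we do not know whether Theorem 2 holds with costs independent of $p$. We do not bound the samples needed to learn $\mu_k$.

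# Supplementary Material

## A. Formal Analysis

### A.1. Nominal Levels

The *nominal hierarchy* is the landing hierarchy run without slips, with exact landing maps and the same tie rules. The first lemma is the argument of Theorem S1(i) in [1].

**Lemma S1 (Nominal reach).** *A nominal level $k\ge1$ that has a zero-energy plan with $c$ subgoals makes at most $c$ more calls, and it arrives if $c$ calls remain. If $D(z,g)\le cR_{k-1}$ with $c\le M$, a zero-energy plan with at most $c$ subgoals exists. Every nominal level $k\ge0$ arrives when $D(z,g)\le R_k$.*

*Proof.* At Level 0, the shortest plan to $g$ loses one action per step, and $T_0\ge H$. At level $k$, predictions are exact, so the tail of a zero-energy plan has zero energy from the landing. The least number of subgoals therefore falls with each call. For existence, cut a shortest path into at most $c$ pieces of length at most $R_{k-1}$ and use induction on $k$. ∎

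**Lemma S2 (Transfer).** *Let the predictor be $\delta$-faithful. Suppose that the actions of each nominal pursuit below level $k$, executed in the noisy world, meet no slip with probability at least $1-\delta$. Then $P_1,\dots,P_k$ are the nominal landing maps, and levels $0,\dots,k$ use the nominal decision rules.*

*Proof.* Level 0 uses the nominal rule. If levels up to $i<k$ do, a level-$i$ pursuit has its nominal landing with probability at least $1-\delta$. So $P_{i+1}$ is nominal, and hence so is the rule of level $i+1$. ∎

### A.2. Median Ceiling

*Proof of Theorem 1(i).* Let $j$ be the largest index with $pR_j<1/2$, so $R_j\ge1/(2Mp)$. Pursuits at levels up to $j$ have at most $R_j$ steps, and Lemma S2 applies with $\delta=pR_j$. By Lemma S1, a level $K\le j$ arrives with probability above $1/2$ when $D\le R_K$.

Now fix $(z,g)$ with $D(z,g)\le R_j$. If level $k-1$ arrives with probability above $1/2$, its median landing is $g$. Level $k$ then delegates, and its first call arrives with probability above $1/2$. Induction covers all $K>j$. ∎

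*Proof of Theorem 1(ii).* Let $j$ be the least index with $T_j\ge1/p$, so $T_j\le\max\{T_0,n/p\}$. Define $q$ by $(1-q)^{T_j}=0.6$. Then $q\le0.4$, and $q\le p$ because $(1-p)^{T_j}\le1/e$.

Take a triangle with latents $e_1,e_2,e_3$. Join $e_1$ to the goal $g=0$ by a path of $MT_j+1$ edges, with interior latents $2e_1,3e_1,\dots$. Actions follow edges in either direction. The only noise is on the triangle, where the null action moves to each other triangle vertex with probability $q/2$. Triangle vertices have energy 1, and interior path states have energy at least 2.

We claim that every level pursuing $g$ from the triangle executes only null actions. Level 0 does, since the empty plan is a minimizer. Assume the claim for the levels below $k$.

If $k\le j+1$, Lemma S2 with $\delta=0.4$ shows that $P_k$ is nominal. Every predicted endpoint is then a state within $MT_j$ steps, so it has energy at least 1. Delegating has energy 1, and level $k$ delegates.

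If $k\ge j+2$, level $k-1$ executes $T=T_{k-1}\ge2T_j$ null actions. It lands on its starting vertex with probability

$$\tfrac13+\tfrac23\left(1-\tfrac{3q}2\right)^{T}\le\tfrac13+\tfrac23(1-q)^{3T_j}=\tfrac13+\tfrac23(0.216)<\tfrac12 ,$$

where we used $0\le1-3q/2\le(1-q)^{3/2}$. Each other vertex has probability at most $1/3$. Every coordinate is thus zero with probability above $1/2$, so the median is $g$. Delegating has energy zero, and level $k$ delegates.

The agent never leaves the triangle, which gives $r_K\le MT_j$. ∎

### A.3. Avalanche

**The ladder.** State $i\in\mathbb Z$ has latent $2^ie_i$. Besides the null action, *up* leads to $i+1$ and *down* leads to $i-B$. Each up step independently slips to $i-s$ with probability $p$, and the other actions never slip. Every action can be undone in at most $B$ nominal steps, and the slip cost is $s+1$.

A state $i\ne g$ has energy $2^i+2^g$. Among plans that do not end at $g$, the planner therefore prefers the one that ends lowest.

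**Lemma S3 (Descent).** *In the nominal hierarchy on the ladder, the following hold for all $k\ge0$. At Level 0, read a call as one step and put $T_{-1}=1$.*

*(i) A call made by level $k$ without a zero-energy plan consists of $T_{k-1}$ down steps.*

*(ii) From any of its replanning points, a level-$k$ pursuit makes at most $R_k$ more up steps.*

*(iii) If $g>z+R_k$, every remaining call consists of $T_{k-1}$ down steps.*

*Proof.* At Level 0, if no plan reaches $g$, the unique minimizer is $H$ down steps. Once some plan reaches $g$, at most $H$ steps follow. No plan reaches $g>z+H$, and descending preserves this inequality.

Let $k\ge1$. By induction, predicted displacements lie in $[-BT_{k-1},R_{k-1}]$, and any subgoal more than $R_{k-1}$ above the current state attains the lower end. Without a zero-energy plan, a minimizer must therefore consist of $M$ displacements equal to $-BT_{k-1}$. Only $T_{k-1}$ down steps give this displacement, which proves (i).

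Once a zero-energy plan exists, at most $M$ calls follow by Lemma S1. Each has at most $R_{k-1}$ up steps, which proves (ii). If $g>z+MR_{k-1}$, no zero-energy plan exists, and descending preserves this. This proves (iii). ∎

**Parameters.** Put $\varepsilon=\min\{\delta,0.01\}$ and $Q=1+6/\varepsilon$. In the rest of this subsection, $k=k^*$ is the largest index with $pR_k\le\varepsilon$. Choose integers $a,\ell,B\ge1$ as follows.

- If $n>M$, let $B=\ell=1$, and let $a$ be least with $T_{a-1}\ge QR_{a+1}$.
- If $n=M$, let $a=1$, let $\ell$ be least with $M^{\ell-1}\ge6k$, and let $B=\lceil QM^{\ell+1}\rceil$.

Set $s=T_{a-1}+4R_{a+\ell}$. Then $B$ and $s$ have the sizes claimed in Theorem 2, and $k\ge a+\ell$ for small $p$. Since $T_i/R_i$ is nondecreasing in $i$,

$$BT_{i-1}\ge QR_{i+\ell}\qquad\text{for all } i\ge a. \tag{S1}$$

By Lemma S3(ii), nominal pursuits up to level $k$ meet a slip with probability at most $\varepsilon$. So these levels use the nominal rules, by Lemma S2. Down steps never slip, so Lemma S3(iii) also holds for these levels in the noisy world.

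**Three kinds of steps.** Fix a start and a goal, and consider the nominal level-$k$ pursuit, with $u\le R_k$ up steps. Call one of its subpursuits at a level $j\in[a,k]$, possibly the whole pursuit, *falling* if its displacement is at most $-2R_j$.

A subpursuit at such a level that starts without a zero-energy plan has displacement at most $R_j-BT_{j-1}$, so it is falling by (S1). Every nonfalling one therefore arrives within $M$ calls.

Each up step lies in one pursuit $\Pi_j$ at each level $j\le k$. Partition the up steps into three sets:

- $F$ contains those for which some $\Pi_j$ with $j\ge a$ is falling.
- $L$ contains the remaining steps for which, for some $j\in[a+\ell-1,k]$, all of $\Pi_{j-\ell+1},\dots,\Pi_j$ are in their $n$-th call.
- $G$ contains the rest.

**Lemma S4 (Counting).** *The nominal displacement is at most $|G|+|L|-2|F|$, and $|L|\le u/3$.*

*Proof.* The maximal falling subpursuits are disjoint, and their up steps form $F$. One at level $j$ has at most $R_j$ up steps and displacement at most $-2R_j$. Outside them, only up steps increase the position. This proves the first claim.

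If $n>M$, nonfalling pursuits have no $n$-th call, so $L$ is empty. Let $n=M$, and consider a nonfalling level-$j$ pursuit that makes $M$ calls, with $u'$ up steps and $w$ down steps. Its goal is at control distance more than $R_{j-1}$, since otherwise it would make only one call by Lemma S1. Hence $u'+w>R_{j-1}$. Since it is nonfalling, $Bw<u'+2R_j\le3R_j$. As $B\ge6M$, we get $w<R_{j-1}/2$, and so $u'>R_{j-1}/2$.

Passing to the $M$-th call $\ell$ times leads to at most one pursuit at level $j-\ell$. It has at most $R_{j-\ell}<2M^{1-\ell}u'$ up steps. Summing over the disjoint level-$j$ pursuits and then over $j$ gives $|L|\le2kM^{1-\ell}u\le u/3$. ∎

Let $\Delta$ be the displacement of the same level-$k$ pursuit in the noisy world.

**Lemma S5 (One slip suffices).** *If the first slip occurs at a step in $G$, then $\Delta\le-6/p$.*

*Proof.* Let $x$ be the state just before the slip. Let $z_j$ and $g_j$ be the start and goal of $\Pi_j$, and let $y_j$ be its actual landing. For $j\ge a$, the nominal $\Pi_j$ is nonfalling, so $g_j>z_j-2R_j$. Also $x\le z_j+R_j$. Therefore

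$$g_j>x-3R_j\qquad(a\le j\le k). \tag{S2}$$

The pursuit $\Pi_{a-1}$ has at most $T_{a-1}$ steps, so whatever happens after the slip,

$$y_{a-1}\le x-s+T_{a-1}=x-4R_{a+\ell}. \tag{S3}$$

We show by induction on $j\ge a-1$ that $y_j\le x-4R_{j+1}$, and that the $y_j$ are nonincreasing. The base case is (S3).

If $y_{j-1}\le x-4R_j$, then (S2) gives $g_j>y_{j-1}+R_j$. By Lemma S3(iii),

$$y_j=y_{j-1}-c_jBT_{j-1},$$

where $c_j$ is the number of calls that $\Pi_j$ has left after the one containing the slip. If $j<a+\ell-1$, then (S3) completes the step. Otherwise, the definition of $G$ gives some $i\in[j-\ell+1,j]$ with $c_i\ge1$. Here $i\ge a$, so (S1) yields

$$y_j\le y_i\le x-BT_{i-1}\le x-QR_{j+1}.$$

This completes the induction, since $Q\ge4$. At $j=k$ it gives

$$\Delta\le R_k-QR_{k+1}\le-6R_{k+1}/\varepsilon\le-6/p,$$

because $pR_{k+1}>\varepsilon$. ∎

**Proposition S1 (Negative drift).** *For every start and goal, $\mathbb E\,e^{p\Delta/2}\le1$.*

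*Proof.* Let $\Delta_0$ be the nominal displacement. Let $m_t$ be the expectation of $e^{p\Delta/2}$ given that the first slip occurs at the $t$-th up step. Then

$$\mathbb E\,e^{p\Delta/2}-1=(1-p)^u\big(e^{p\Delta_0/2}-1\big)+\sum_{t=1}^u p(1-p)^{t-1}(m_t-1). \tag{S4}$$

All powers of $1-p$ here lie in $[0.99,1]$. For $t\in G$, Lemma S5 gives $m_t\le e^{-3}<0.05$.

For the other steps, apply Lemma S3(ii) to each active level. After any slip, the slip-free continuation has at most $R_0+\dots+R_k\le2R_k$ up steps. A further slip thus has conditional probability at most $0.02$, and a pursuit with $i$ slips has $\Delta\le(1+2i)R_k$. Hence

$$m_t\le\sum_{i\ge1}0.02^{\,i-1}e^{0.005(1+2i)}<1.04 .$$

The sum in (S4) is therefore at most $p\,(-0.94|G|+0.04|L|+0.04|F|)$.

For the first term, put $v=|G|+|L|-2|F|$. Then $\Delta_0\le v$ by Lemma S4, and $|pv/2|\le0.01$. Since $e^y-1\le y+0.01|y|$ for $|y|\le0.01$, the first term is at most $p\,(0.505|G|+0.505|L|-0.98|F|)$. Adding the two bounds gives

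$$\mathbb E\,e^{p\Delta/2}-1\le p\,(-0.43|G|+0.55|L|-0.94|F|).$$

This is nonpositive because $|G|+|F|\ge2|L|$. ∎

*Proof of Theorem 2.* Let $X_m$ be the state after the controller's $m$-th call. By Proposition S1, $e^{p(X_m-X_0)/2}$ is a nonnegative supermartingale starting at 1. Ville's inequality states that such a process ever reaches $\lambda$ with probability at most $1/\lambda$. This proves (i).

For $K\ge k^*$, a level-$K$ pursuit is a sequence of level-$k^*$ pursuits, so (i) gives $r_K\le2\ln2/p<1.4/p$. For $K<k^*$, Lemma S3(iii) gives $r_K\le R_K<1/p$. ∎

### A.4. Guarded Reach

**Lemma S6 (Containment).** *A guarded level $k$ does not move if $D(z,g)>R_k$. Otherwise, every possible landing $y$ satisfies $D(y,g)\le R_k+S$.*

*Proof.* Level 0 steps only along a shortest path and only from distance at most $H$. Each step therefore ends within distance $H-1+S$ of $g$.

Let $k\ge1$. By induction, a hop of control distance above $R_{k-1}$ has miss probability 1 and is not trusted. This gives the first claim. The last call, if there is one, has a subgoal $y_1$ with $D(y_1,g)\le(M-1)R_{k-1}$. Its landing satisfies $D(y,y_1)\le R_{k-1}+S$ by induction. The triangle inequality gives the second claim. ∎

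Let $h_k(z,g)$ be the least number of hops in a trusted chain from $z$ to $g$ at level $k$, and put $A=\binom{M+2}2\ge6$.

**Lemma S7 (Recovery).** *Suppose that $R_{k-1}\ge2S$ and that level $k$ trusts every hop of control distance at most $\rho$, for an integer $\rho\ge\frac34R_{k-1}$. A pursuit starting with $h_k\le M-1$ misses with probability at most $A\theta_k^2$. One starting with $h_k=M$ misses with probability at most $\mu+A\theta_k^2$, where $\mu$ is the miss probability of its first call.*

*Proof.* By Lemma S6, each call lands within distance $R_{k-1}+S\le2\rho$ of its subgoal, hence within two trusted hops of it. So a call that arrives lowers $h_k$ by one, and a call that misses raises $h_k$ by at most one.

Suppose that at most one call misses, and that this is not the first call if $h_k=M$ initially. Then $h_k$ never exceeds $M$ and reaches zero within $M+2$ calls, so the pursuit arrives. Each call misses with conditional probability at most $\theta_k$. A union bound over pairs of calls bounds the probability of two misses by $A\theta_k^2$. ∎

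*Proof of Theorem 3.*

**Thresholds.** Let $k_0\ge0$ be least with $R_{k_0}\ge2S$, so $R_{k_0}\le\max\{H,2MS\}$. For $i\ge0$, put

$$d_i=\frac{4^{-i}}{16Ab},\qquad b_i=2^ib,\qquad k_{i+1}=k_i+b_i,\qquad \gamma_i=4Ad_i^2 .$$

The hypothesis gives $pR_{k_0}\le d_0$, and the definitions give $b_i\gamma_i\le d_i/4=d_{i+1}$. Set $\theta_k=d_0$ for $k\le k_0$, and

$$\theta_{k_i+t+1}=d_i+t\gamma_i\qquad(0\le t<b_i).$$

These last thresholds are at most $\frac54d_i$, so they satisfy $A\theta_k^2\le\gamma_i$.

Define integers $\rho_0=R_{k_0}$ and $\rho_{i+1}=(M^{b_i}-1)\rho_i$. Since $\sum_iM^{-b_i}\le2M^{-b}\le\frac14$,

$$M^t\rho_i=R_{k_i+t}\prod_{i'<i}\left(1-M^{-b_{i'}}\right)\ge(1-2M^{-b})R_{k_i+t}\ge\tfrac34R_{k_i+t}. \tag{S5}$$

**Low levels.** For $k\le k_0$ and $D\le R_k$, a slip-free pursuit arrives within $R_k$ steps, and so the pursuit misses with probability at most $pR_k\le d_0$. This is clear at Level 0. If it holds at level $k-1$, then by Lemma S6 level $k$ trusts exactly the hops with $D\le R_{k-1}$. Without slips it therefore makes at most $M$ calls, each arriving within $R_{k-1}$ steps.

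**High levels.** We claim that for all $i\ge0$ and $0\le t\le b_i$, level $k_i+t$ misses with probability

- (a) at most $d_i+t\gamma_i$ when $D\le M^t\rho_i$;
- (b) at most $t\gamma_i$ when $D\le(M^t-1)\rho_i$.

We induct on $i$ and then on $t$. At $t=0$, (b) concerns only $z=g$. Part (a) follows from the low levels if $i=0$. If $i>0$, it follows from (b) at $(i-1,b_{i-1})$, since $b_{i-1}\gamma_{i-1}\le d_i$.

Assume both parts at some $t<b_i$, and let $k=k_i+t+1$. By (a), level $k$ trusts every hop with $D\le M^t\rho_i$, so Lemma S7 applies by (S5). If $D\le M^{t+1}\rho_i$, then $h_k\le M$, and the miss probability is at most $\theta_k+\gamma_i$. This is (a) at $t+1$.

Now suppose

$$D\le(M^{t+1}-1)\rho_i=(M^t-1)\rho_i+(M-1)M^t\rho_i .$$

If $h_k\le M-1$, the miss probability is at most $\gamma_i$. If $h_k=M$, cut a shortest path into a first piece of length at most $(M^t-1)\rho_i$ and $M-1$ pieces of length at most $M^t\rho_i$. No piece is empty, since $h_k=M$, so the pieces form a shortest trusted chain. By (b), its first hop misses with probability at most $t\gamma_i$. By Rule 2, so does the first hop that the planner chooses. Lemma S7 gives a miss probability of at most $(t+1)\gamma_i$, which is (b) at $t+1$.

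The low-level bound, part (a) and (S5) give the stated reach at every depth, with miss probability at most $\frac54d_0<0.01$.

**Time.** Every call made by level $k$ misses with conditional probability at most $\beta_k$, where $\beta_k=pR_{k-1}$ for $k\le k_0$ and $\beta_k=\theta_k$ otherwise. A pursuit makes more than $M$ calls only if one of its first $M$ calls misses. Its expected number of calls is thus at most $M(1+2\beta_k)$.

Conditioning at the start of each call and inducting on the level bounds the expected duration by $HM^K\exp(2\sum_k\beta_k)$. Finally,

$$\sum_k\beta_k\le pR_{k_0}+\tfrac54\sum_ib_id_i\le\tfrac72\,b\,d_0=\frac7{32A}\le\frac7{192},$$

and $e^{7/96}<1.1$. ∎
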